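# The Price of Determinism in Minimax-Bayes Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows the prior never needs to randomise, but an agent facing a worst-case prior may. We determine how much this randomisation is worth. Consider Markov decision processes with $S$ states, $A$ actions and optimal bias span at most $H$. We show that every randomised policy can be replaced by a deterministic one whose regret over $T$ rounds is larger by $O(HSA\log T)$. This holds simultaneously in all such processes, including those with little or no noise. We also prove a matching lower bound, so the largest duality gap of the minimax-Bayes game with deterministic policies is $\Theta(HSA\log T)$. When all transition probabilities are positive, the loss is bounded independently of $T$.

## 1 Introduction

In reinforcement learning, an agent collects rewards for $T$ rounds in a Markov decision process (MDP) $\mu$, knowing only that $\mu$ belongs to a set $\mathcal M$. A Bayesian agent places a prior $\beta$ on $\mathcal M$ and maximises its expected total reward, which it can always do with a deterministic policy. Kleine Buening et al. (2023) studied the game in which nature chooses the prior adversarially. They showed that it has a value for finite $\mathcal M$, but the minimax policy is a mixture of Bayes-optimal policies. They asked whether there is a value when the agent must be deterministic, and conjectured that in general there is not.

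The conjecture raises a quantitative question: how much of the robustness of a minimax policy comes from its coin tosses? Fixing a random seed is not a remedy, since the worst MDP depends on the seed. The agent could use the noise of the environment instead. However, that noise has an unknown law, it may be rare or absent, and looking for it costs reward.

**Contributions.** We determine the order of the loss for MDPs whose optimal bias has span at most $H$. These include bandits, episodic MDPs and MDPs of bounded diameter.

(a) Every policy has a deterministic counterpart whose regret, from the worst initial state, is larger by $O(HSA\log T)$ in every such MDP.

(b) For some finite sets of such MDPs, the deterministic and randomised minimax regrets differ by $\Omega(HSA\log T)$. This confirms the conjecture and shows that (a) is optimal in all four parameters.

(c) Every policy has a deterministic counterpart that loses only a constant, at all horizons at once, in each MDP with positive transition probabilities.

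Section 2 gives the setting, and Section 3 defines the price of determinism. Section 4 states the results. Section 5 constructs the deterministic policies, and Section 6 proves the lower bound. Related work is discussed in Section 7. The proof of the main technical lemma is in the appendix.

## 2 Setting

All MDPs share a state set $\mathcal S$, an action set $\mathcal A$ and a known reward function $\rho:\mathcal S\times\mathcal A\to[0,1]$. They differ in their transition kernels $P_\mu$. We write $S=|\mathcal S|$, $A=|\mathcal A|$ and $N=SA$, and assume $S,A,T\ge2$.

In round $t$ the agent uses the *pair* $e_t=(s_t,a_t)$ and observes its *outcome* $s_{t+1}\sim P_\mu(\cdot\mid e_t)$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

### 2.1 Policies

Let $\Pi^{\mathrm S}$ be the set of history-dependent stochastic policies, and $\Pi^{\mathrm D}$ the set of deterministic ones. For a fixed horizon, $\Pi^{\mathrm D}$ is finite.

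**Fact 1** (Kuhn, 1953). Each stochastic policy is equivalent to a distribution over $\Pi^{\mathrm D}$, and conversely. Equivalent means that they induce the same law on histories in every MDP.

### 2.2 Utility and beliefs

The utility of $\pi$ from the initial state $s$ is $U(\pi,\mu,s)=\mathbb E^\pi_{\mu,s}\sum_{t\le T}\rho(e_t)$. Its maximum over $\pi$ is $U^*(\mu,s)$. The regret is
$$R(\pi,\mu,s)=U^*(\mu,s)-U(\pi,\mu,s),\qquad R(\pi,\mu)=\max_sR(\pi,\mu,s).$$

Nature chooses a finitely supported prior $\beta$ on $\mathcal M\times\mathcal S$. The Bayesian regret is $L(\pi,\beta)=\mathbb E_{(\mu,s)\sim\beta}R(\pi,\mu,s)$. We also consider the *fixed-start* game, in which the initial state is a given $s_1$.

## 3 Properties of the regret

**Definition 1** (Price of determinism). The price of determinism of $\mathcal M$ is the duality gap
$$G_T(\mathcal M)=\min_{d\in\Pi^{\mathrm D}}\sup_\beta L(d,\beta)-\sup_\beta\min_{d\in\Pi^{\mathrm D}}L(d,\beta).$$

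The deterministic game has a value exactly when $G_T(\mathcal M)=0$. Since $\Pi^{\mathrm D}$ is finite, the minimax theorem and Fact 1 give, for any $\mathcal M$,
$$G_T(\mathcal M)=\min_{d\in\Pi^{\mathrm D}}\sup_{\mu\in\mathcal M}R(d,\mu)-\min_{\pi\in\Pi^{\mathrm S}}\sup_{\mu\in\mathcal M}R(\pi,\mu).\tag{1}$$
The same holds for the fixed-start game with $R(\cdot,\mu,s_1)$.

**Definition 2** (Bounded span). For $H\ge1$, let $\mathcal M_H$ be the set of MDPs for which there are a gain $g\in[0,1]$ and a bias $\psi:\mathcal S\to\mathbb R$ with $\max\psi-\min\psi\le H$ and
$$g+\psi(s)=\max_a\Big\{\rho(s,a)+\sum_{s'}P_\mu(s'\mid s,a)\psi(s')\Big\}\quad\text{for all }s.\tag{2}$$

This set contains the MDPs of diameter at most $H$ (Jaksch et al., 2010). It also contains episodic MDPs with episodes of length $H$, when the stage is part of the state. A Bernoulli bandit is in $\mathcal M_1$, with two states recording the last draw.

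The following lemma is standard (compare Boone and Maillard, 2025).

**Lemma 1.** If $\mu\in\mathcal M_H$, then $|U^*(\mu,s)-Tg|\le H$. Moreover, for every $\pi$ and $t\le T$,
$$\mathbb E^\pi_{\mu,s}\sum_{u\le t}(g-\rho(e_u))\le R(\pi,\mu,s)+3H.$$

*Proof.* Let $\delta(e)\ge0$ be the slack of the pair $e$ in (2), and let $J_t=\mathbb E\sum_{u\le t}\delta(e_u)$. By telescoping, $\mathbb E\sum_{u\le t}(g-\rho(e_u))$ is within $H$ of $J_t$. The first claim follows because $J_T\ge0$, with equality for some policy. The second follows from $J_t\le J_T$. ∎

**Remark 1.** Irreversible choices can make the price large, in two ways.

(i) Suppose the first action decides between absorbing states with rewards $0$ and $1$, and nature decides which action leads where. With two actions, the price is $(T-1)/2$. Thus a condition such as bounded span is needed.

(ii) Suppose the first action selects one of two two-armed Bernoulli bandits for good. Nature makes one of them arbitrary, and gives both arms of the other the best mean of the first. The span is bounded. A deterministic agent can be sent to the hard bandit, whereas a fair coin avoids it half the time. The fixed-start price is therefore at least half the minimax regret of the bandit, which is of order $\sqrt T$ (Vogel, 1960). Thus in the fixed-start game we also need a way back to $s_1$.

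## 4 Minimax theorems

Our main result compares policies MDP by MDP. It therefore applies to every subset of $\mathcal M_H$ and every family of priors on it.

**Theorem 1.** Let $H\ge1$, $T\ge2$ and $\pi\in\Pi^{\mathrm S}$.

(a) There is $d\in\Pi^{\mathrm D}$ such that
$$R(d,\mu)\le R(\pi,\mu)+C\,HSA\log T\qquad\text{for all }\mu\in\mathcal M_H.$$

(b) Fix a state $s_1$ and a policy $\pi_0$, possibly randomised. Let $D(\mu)$ be the expected time $\pi_0$ takes to reach $s_1$ in $\mu$, maximised over starting states. There is $d\in\Pi^{\mathrm D}$ such that
$$U(d,\mu,s_1)\ge U(\pi,\mu,s_1)-C\,HSA\log T-D(\mu)\qquad\text{for all }\mu\in\mathcal M_H.$$

In episodic MDPs, $D(\mu)\le H$. In MDPs of diameter at most $H$, a uniformly random $\pi_0$ gives a bound on $D(\mu)$ that depends only on $H$ and $A$.

**Theorem 2.** Let $H\ge2$, $S\ge7$, $A\ge2$ and $T\ge C(HSA)^5$. There are a reward function and a finite set $\mathcal M\subset\mathcal M_H$ with
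$$G_T(\mathcal M)\ge c\,HSA\log T.$$
The same bound holds in the fixed-start game, with an initial state that one policy regains within $S$ rounds in every $\mu\in\mathcal M$.

**Corollary 1.** In the range of Theorem 2,
$$\sup_\rho\ \sup_{\mathcal M\subseteq\mathcal M_H}G_T(\mathcal M)=\Theta(HSA\log T).$$
For every finite $\mathcal M\subset\mathcal M_H$, some deterministic policy is both $\varepsilon$-minimax and an $\varepsilon$-best response to every worst-case prior, where $\varepsilon=C\,HSA\log T$.

*Proof.* Apply Theorem 1(a) to a minimax policy, and use (1) and Theorem 2. The resulting $d$ has Bayesian regret at most $v+\varepsilon$ under every prior, where $v$ is the value of the randomised game. Under a worst-case prior, no policy has Bayesian regret below $v$. ∎

In particular, if the minimax regret of a fixed set $\mathcal M\subseteq\mathcal M_H$ grows faster than $\log T$, deterministic policies attain it up to a factor $1+o(1)$.

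The lower bound uses MDPs that are almost deterministic. With more noise, the dependence on $T$ disappears.

**Theorem 3.** For every policy $\pi$ defined on histories of all lengths, there is a deterministic policy $d$ with the following property. For every $T$, every $s$, and every MDP $\mu$ whose smallest transition probability $\eta$ is positive,
$$|U(d,\mu,s)-U(\pi,\mu,s)|\le C\,\frac{S^2A}{\eta^2}\log\frac1\eta .$$

Here $d$ knows neither $T$ nor $\eta$. The theorem applies, for example, to posterior sampling, even though that algorithm randomises throughout its lifetime.

**Open questions.** The policy in Theorem 1 uses $H$ and $T$, and we do not know whether this is necessary. The set in Theorem 2 depends on $T$, as is usual for minimax lower bounds. The price of a particular set, such as all Bernoulli bandits, may be smaller.

## 5 Algorithms

The policy for Theorem 1 has two stages. It first plays so that either its regret stays small or its history becomes unlikely in every MDP. It then uses that history as a random seed. We describe the second stage first.

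### 5.1 Hashing the history

Let $n(e,s')$ count the uses of $e$ with outcome $s'$ so far, and put
$$Z=\sum_e\Big(\sum_{s'}n(e,s')-\max_{s'}n(e,s')\Big).$$
Thus $Z$ counts minority outcomes. It grows by $0$ or $1$ in each round. Each pair has at most one outcome of probability above $1/2$. Hence, in any MDP and under any policy, a given history has probability at most $2^{-Z}$.

From now on, let
$$m=\lceil4\log_2(2NT)\rceil .$$

**Lemma 2.** Suppose $\tilde\pi$ acts deterministically while $Z<m$. Then some $d\in\Pi^{\mathrm D}$ satisfies $|U(d,\mu,s)-U(\tilde\pi,\mu,s)|\le2$ for all MDPs $\mu$ and all $s$.

*Proof.* For each history $h$ at which $Z$ first equals $m$, independently draw a deterministic continuation of $\tilde\pi$, using Fact 1. This defines a random element $d$ of $\Pi^{\mathrm D}$.

Fix $(\mu,s)$, and let $p_h$ be the probability of $h$. Then $\sum_hp_h^2\le2^{-m}$, and
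$$U(d,\mu,s)-U(\tilde\pi,\mu,s)=\sum_hp_h(Y_h-\mathbb EY_h),$$
where $Y_h\in[0,T]$ is the expected remaining reward of the continuation drawn for $h$. By Hoeffding's lemma, this sum is sub-Gaussian with variance proxy $T^22^{-m}/4$. Its $k$-th moment is therefore at most $(kT^22^{-m})^{k/2}$ for even $k$. Take $k=2N^3T^2$. By Markov's inequality, the sum exceeds $1$ in absolute value with probability at most $e^{-k}$.

Now consider the MDPs whose transition probabilities are multiples of $1/(ST^2)$. Together with the initial state, they give at most $S(ST^2+1)^{SN}<e^k$ cases. So one realisation of $d$ has error at most $1$ in all these cases.

Every kernel is within total variation $1/(2T^2)$, at each pair, of a kernel on this grid. By coupling, passing to the grid changes the utility of any policy by at most $1/2$. ∎

The proof uses only $k$-wise independence. If $\tilde\pi$ is an algorithm that reads polynomially many random bits, these bits can be the value at $h$ of one fixed polynomial of degree below $k$ over a large enough binary field. So the table of continuations has a description of polynomial size, and it remains valid when nature knows it.

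### 5.2 Harvesting noise

We need a deterministic policy that keeps its regret small until $Z=m$, even if that never happens. The usual analysis of optimistic policies sums a bonus of order $H\log T/n$ over the visits to each pair, which loses a second logarithm. Algorithm 1 avoids this loss.

**Known pairs.** A pair is *known* once it has been used $25m$ times. While $Z<m$, a known pair has a unique most frequent outcome $\hat f(e)$, which does not change. Any other outcome of a known pair increases $Z$.

**Changes.** A round is a *change* if its pair has been used before and its outcome differs from that pair's previous outcome. The number of changes is at most $2Z$.

**Walks.** Let $\varphi$ be a partial map from pairs to states. A *$\varphi$-walk* from $s$ is a sequence $e_1,\dots,e_l$ of pairs in the domain of $\varphi$, where $e_1$ is at state $s$ and $e_{j+1}$ is at state $\varphi(e_j)$. It ends at $\varphi(e_l)$, or at $s$ if it is empty. To *follow* a walk is to play it until it ends or an outcome *deviates* from $\varphi$.

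We write $|w|$ for the length of a walk and $\rho(w)$ for its total reward. The *score* of a nonempty walk is
$$\gamma(w)=\min_v\frac{\rho(v)+2H}{|v|},$$
where $v$ ranges over the nonempty prefixes of $w$.

**Audits.** An *audit* $i$ has a length $\tau_i$, a rate $\gamma_i$, its own partial map $f_i$, and a set of *ticked* pairs. An $f_i$-walk $w$ is *$i$-affordable* if $|w|\le\tau_i$ and
$$\rho(v)\ge\gamma_i|v|-7H\quad\text{for every prefix }v\text{ of }w.$$
A state is *open* if one of its pairs is not known, or has not been ticked by some live audit.

Before iteration $n=0,1,\dots$, let $I_n$ be the number of audits launched and $X_n$ the number of changes. Define the *level*
$$k_n=\frac1{32}\Big(I_n-\frac n{10N}\Big)-X_n.\tag{3}$$

> **Algorithm 1** (Harvest). Stop as soon as $Z=m$ or $T$ rounds have been played. Break ties by a fixed rule. In iteration $n$, at the current state $s$:
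>
> 1. If some pair at $s$ is not known, play it.
>
> 2. Otherwise, if some live audit $i$ has not ticked some pair $e$ at $s$, do the following.
>    - If an $i$-affordable walk from $s$ ends at a state that has a pair outside the domain of $f_i$, follow it. Then play that pair and record its outcome in $f_i$.
>    - If there is no such walk, follow an $i$-affordable walk from $s$ that uses $e$ as often as possible. Then tick $e$.
>    - In either case, a deviation kills the audit and ends the iteration.
>
> 3. Otherwise, let $\tau=\lceil e^{k_n}\rceil$. Consider the $\hat f$-walks from $s$ that have length $\tau$, or are shorter and end at an open state. Follow one with the largest score $\gamma$. If it has length $\tau$ and no deviation occurs, launch an audit with $(\tau_i,\gamma_i)=(\tau,\gamma)$, an empty map and no ticks.

A walk always exists in step 3, because every pair at a state that is not open is known.

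Informally, the agent commits to longer and longer walks. After each one, an audit spends $O(H)$ per pair looking for noise that could have made another walk better. Finding noise lowers the level, so the agent is unlikely to stay at a level where its walks are costly.

**Lemma 3.** Let $\sigma\le T$ be the number of rounds played by Algorithm 1. For every $\mu\in\mathcal M_H$ and every initial state,
$$\mathbb E\sum_{t\le\sigma}(g-\rho(e_t))\le C\,HNm.$$

The proof is in the appendix.

*Proof of Theorem 1.* The claims are trivial if $T<N$, so assume $T\ge N$. Then $m=O(\log T)$.

For (a), let $\tilde\pi$ run Algorithm 1 and then start $\pi$ afresh from the current state, for the rounds that remain. Lemmas 1 and 3 give
$$Tg-U(\tilde\pi,\mu,s)\le C\,HNm+R(\pi,\mu)+3H.$$
Since $U^*(\mu,s)\le Tg+H$, Lemma 2 completes the proof.

For (b), let $\tilde\pi$ run $\pi_0$ until it reaches $s_1$, before starting $\pi$. Each of these rounds has $g-\rho\le1$. So the same bound holds with $R(\pi,\mu,s_1)+D(\mu)$ in place of $R(\pi,\mu)$. ∎

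### 5.3 Recycling noise

The proof of Theorem 3 uses an exact simulation. The order of past transitions carries no information about the MDP, so it can stand in for almost all of the agent's coin tosses.

*Proof of Theorem 3.*

**Reduction to counts.** Let the *node* $y_t$ consist of the initial state, the current state and the counts $n(e,s')$. The probability of a history under $\pi$ is a product of two factors. One does not depend on $\mu$, and the other depends on the history only through its node. Hence
$$\bar\pi(a\mid y)=\mathbb P^\pi_\mu(a_t=a\mid y_t=y)$$
does not depend on $\mu$.

The law of $y_{t+1}$ is determined by the law of $(y_t,a_t)$. By induction, any policy with these conditional action probabilities has the same utility as $\pi$ at every horizon. We construct such a policy that uses few fair coins.

**Epochs.** An epoch with parameter $b$ starts by drawing a uniform string $\omega\in\{0,1\}^b$. A *ticket* consists of $\omega$ and the path since the start of the epoch. Initially all $2^b$ tickets are live. We define the later live tickets recursively.

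Suppose $w\ge1$ live tickets lead to the node $y$. In a fixed order, assign $\lfloor w\bar\pi(a\mid y)\rfloor$ of them to each action $a$. The remaining tickets, fewer than $A$, *expire*. An assigned ticket, extended by its action and any outcome, is live.

The agent plays the action assigned to its ticket. If its ticket expires, it draws an action with probabilities proportional to the fractional parts of $w\bar\pi(a\mid y)$. After playing that action, it starts a new epoch with parameter $2b$. The first epoch has $b=A$.

Given the past at the start of an epoch, all live tickets leading to $y$ are equally likely, in every MDP. So, given that this epoch reaches $y$, the action has law exactly $\bar\pi(\cdot\mid y)$. Averaging over epochs and their pasts gives the required conditional probabilities.

**Number of coins.** All transition probabilities are at most $1-\eta$. A ticket with $t$ transitions therefore has probability at most $2^{-b}(1-\eta)^t$. With $K=S^2A$, the probability that an epoch ever ends is at most
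$$A2^{-b}\sum_{t\ge0}\binom{t+K-1}{K-1}(1-\eta)^t=A2^{-b}\eta^{-K}.$$
This is at most $1/4$ once $b\ge K\log_2(1/\eta)+\log_2A+2$.

A draw from any distribution on $A$ actions needs at most $\log_2A+2$ coins in expectation (Knuth and Yao, 1976). So an epoch uses $O(b)$ coins in expectation. Summing the two geometric series, before and after the threshold, gives $O(K\log(1/\eta))$ coins over the whole lifetime.

**Removing the coins.** When a coin is needed at state $s$, pause the simulation. Play a fixed action until the process has returned to $s$ twice. If exactly one of the two excursions has length one, report which. Otherwise repeat.

The excursions are independent and identically distributed, so the result is a fair coin, and the agent is back at $s$. Each excursion has expected length at most $1/\eta$. Each attempt succeeds with probability at least $2\eta(1-\eta)\ge\eta$. A coin thus takes at most $2/\eta^2$ rounds in expectation.

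The resulting policy $d$ is deterministic. Its reward over $T$ real rounds differs from the reward over $T$ simulated rounds by at most the total time spent in pauses. Taking expectations proves the theorem. ∎

## 6 A worst-case set of MDPs

We now prove Theorem 2. To avoid expensive exploration, the agent must find a certificate in one of two places. It is best to toss a coin and concentrate on one place, and there is no noise to imitate the coin until the search has already been paid for.

Throughout, we take the constant in the hypothesis on $T$ large enough. In particular, $\ln T$ exceeds any absolute constant that we need.

### 6.1 Construction

There is a ring of states $x_1,\dots,x_{S-3}$, and three further states called *yes*, *no* and *prize*.

On the ring, one action *moves* to the next state and has reward $1/2$. The other pairs on the ring are *probes*. They have reward $0$ and, unless stated otherwise, leave the state unchanged. Two probes are *special* and are numbered $1$ and $2$. The other $n=(S-3)(A-1)-2\ge SA/7$ probes are *ordinary*. Put
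$$\theta=\frac1{8S},\qquad\varepsilon=\frac{8000}{nH\ln T}.$$

The reward is $1/2$ at *yes* and *no*, and $1/2+\theta$ at *prize*. Unless stated otherwise, every action at these three states leads to $x_1$. The set $\mathcal M$ consists of the following MDPs, for $i\in\{1,2\}$ and each ordinary probe $e$.

- In $\mu_i$, probe $i$ leads to *yes* with probability $\varepsilon$, and probe $3-i$ leads to *no* with probability $20\varepsilon$.
- The MDP $\mu_{i,e}$ differs from $\mu_i$ in three ways. Probe $i$ never leads to *yes*. Probe $e$ leads to *prize* with probability $1/H$. At *prize*, every action except the move stays there.

In $\mu_i$, equation (2) holds with $g=1/2$ and $\psi=\theta\mathbf 1_{\text{prize}}$. The regret in $\mu_i$ is half the expected number of probes.

In $\mu_{i,e}$, equation (2) holds with $g=1/2+\theta$, $\psi(\text{prize})=0$, and $\psi(s)=-gH-\theta\,\mathrm{dist}(s)$ elsewhere. Here $\mathrm{dist}(s)$ is the number of moves from $s$ to the state of $e$. The span is at most $gH+1/8\le H$.

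Thus $\mathcal M\subset\mathcal M_H$. In all these MDPs, moving reaches $x_1$ within $S$ rounds.

### 6.2 A randomised policy

Choose a special probe with a fair coin, and make repeated passes around the ring. In each pass, use each ordinary probe $\lceil H\rceil$ times and the chosen special probe $500n\lceil H\rceil$ times. If a probe leads to *no*, switch to the other special probe and start a new pass. If a probe leads to *yes*, only move from then on. At *prize*, play an action other than the move.

In $\mu_i$, the expected number of special probes is at most $\varepsilon^{-1}(1+1/40)$. At most two passes are cut short. So the number of ordinary probes is at most $1/500$ times the number of special probes, plus $O(nH)$.

In $\mu_{i,e}$, a complete pass lasts $O(nH)$ rounds and reaches *prize* with probability at least $1/2$. At most one pass is cut short by *no*. The regret is therefore $O(nH)$.

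Since $nH\varepsilon=8000/\ln T$ is small, this policy satisfies
$$2\varepsilon\max_{\mu\in\mathcal M}R(\pi,\mu)\le1.03.\tag{4}$$

### 6.3 Deterministic policies

We show that every $d\in\Pi^{\mathrm D}$ satisfies
$$2\varepsilon\max_{\mu\in\mathcal M}R(d,\mu,x_1)\ge1.035.\tag{5}$$
We may assume that all these regrets are at most $1/\varepsilon$, since otherwise (5) holds.

**The agent must find the certificate.** Suppose that in $\mu_i$ it fails to see *yes* with probability at least $1/500$. It uses at most $2/\varepsilon$ probes in expectation. So some ordinary probe $e$ is used at most $H\ln T/4000$ times in expectation. By Markov's inequality, with probability at least $1/1000$ the agent never sees *yes* and uses $e$ at most $H\ln T/4$ times.

Each such history is at least $(1-1/H)^{H\ln T/4}\ge T^{-1/2}$ times as likely in $\mu_{i,e}$ as in $\mu_i$, and it never visits *prize*. No reward exceeds the gain of $\mu_{i,e}$. Hence
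$$R(d,\mu_{i,e},x_1)\ge\frac{\theta\sqrt T}{1000}-H>\frac1\varepsilon,$$
where the last inequality uses $T\ge C(HSA)^5$. This is a contradiction.

The expected numbers of visits to *yes* and *no* equal $\varepsilon$ and $20\varepsilon$ times the expected numbers of uses of the corresponding probes. We conclude that
$$2\varepsilon R(d,\mu_i,x_1)\ge\frac{499}{500}+\frac1{20}\,\mathbb P_{\mu_i}(\text{\emph{no} is seen}).\tag{6}$$

**The agent probably sees *no* in one of the two MDPs.** Since $d$ is deterministic, there is a unique *silent run*, in which every probe leaves the state unchanged. Let $\nu=\lceil1/(10\varepsilon)\rceil$.

Suppose neither special probe is used $\nu$ times in the silent run. Then this run has probability at least $(1-\varepsilon)^\nu(1-20\varepsilon)^\nu>0.1$ in $\mu_1$. This contradicts the previous step.

So let $j$ be the first special probe to reach $\nu$ uses in the silent run, and consider $\mu_{3-j}$. The process has left the silent run by that time with probability at least $1-(1-20\varepsilon)^\nu\ge1-e^{-2}$. It leaves through *yes* by that time with probability at most $\varepsilon\nu\le0.11$. Therefore *no* is seen with probability at least $3/4$, and (6) gives (5).

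By (1), (4) and (5), the price of determinism is at least $1/(400\varepsilon)\ge c\,HSA\log T$. This holds both when nature chooses the initial state and when the initial state is $x_1$. Theorem 2 follows. ∎

## 7 Discussion and Conclusion

**Related work.** The game and the question are due to Kleine Buening et al. (2023). The closest results we know concern multiple-environment MDPs. There, Raskin and Sankur (2014) show that randomisation is needed in general. Chatterjee et al. (2025) show that pure strategies suffice for winning with probability one, or arbitrarily close to one. Neither paper bounds the regret caused by determinism. Lutz et al. (2026) optimise minimax regret over small sets of deterministic memoryless policies.

Classical purification theorems assume that the agent observes a signal without atoms (Dvoretzky et al., 1951; Aumann et al., 1983). Feinberg and Piunovskiy (2019) prove such a theorem for atomless MDPs. In our setting every observation is an atom, and the agent must pay for whatever noise it gets. To our knowledge, Theorems 1 and 2 are the first to determine this cost.

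Several of our tools are adapted from earlier work.

- Lemma 2 follows the probabilistic construction of deterministic extractors by Trevisan and Vadhan (2000). Larsen et al. (2024) use similar hashing to derandomise classifiers.
- Known pairs come from Brafman and Tennenholtz (2002). The level (3) is analysed like the cumulative sum statistic of Page (1954).
- The proof of Theorem 3 combines the Markov reduction of Derman and Strauch (1966), the coin of von Neumann (1951), and the use of equally likely sequences by Elias (1972).
- The first step of Section 6.3 is a change of measure in the style of Lai and Robbins (1985).

Ortner (2010) obtains logarithmic regret when the transitions are known to be deterministic. Lemma 3 must also cover MDPs that only appear deterministic. The new ingredients here are the audit procedure, the simulation with finitely many coins, and the search problem in the lower bound.

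**Conclusion.** The minimax-Bayes game with deterministic policies need not have a value. Under bounded span, its largest duality gap is $\Theta(HSA\log T)$, and when transition probabilities are bounded below, the gap is bounded in $T$. In these settings, randomisation does not affect any polynomially growing term of the minimax regret.

## Appendix A: Proof of Lemma 3

Fix $\mu\in\mathcal M_H$, with gain $g$ and bias $\psi$. The *cost* of a sequence of pairs $w$ is $\mathrm{cost}(w)=g|w|-\rho(w)$. We say that an iteration has type 1, 2 or 3 according to the step it executes. Note that $m\ge\ln T$.

### A.1 Counting iterations

There are at most $25mN$ iterations of type 1.

An iteration of type 2 adds a pair to the domain of $f_i$, ticks a pair, or kills the audit while attempting one of these. So each audit has at most $2N$ such iterations.

A completed iteration of type 3 has one of three results. It deviates, which happens at most $m$ times in total. Or it launches an audit. Or it ends at an open state, in which case the next iteration has type 1 or 2. Therefore
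$$n\le2(25mN+2NI_n)+m+I_n+1\le52mN+5NI_n.$$

Since $X_n\le2m$, equation (3) gives $k_n\ge I_n/64-3m$. To launch an audit, an iteration must complete a walk of length $\lceil e^{k_n}\rceil\le T$. This requires $k_n\le\ln T\le m$, and hence $I_n\le256m$.

It follows that on every run there are at most $257m$ audits and $O(Nm)$ iterations.

### A.2 A good event

Let $f(e)$ be a most likely outcome of $e$ in $\mu$, and let $q(e)=1-P_\mu(f(e)\mid e)$. Let $\chi_t$ indicate that round $t$ is a change, and let $\lambda_t$ be its conditional probability given the past and $e_t$. Both are zero at the first use of a pair. At every later use:

- $\lambda_t\ge q(e_t)$;
- $\lambda_t\ge1/2$ if the previous outcome of $e_t$ was not $f(e_t)$.

The conditional expectation of $e^{-\chi_t}$ is $1-(1-e^{-1})\lambda_t\le e^{-\lambda_t/2}$. Hence
$$M_t=\exp\sum_{u\le t}(\lambda_u/2-\chi_u)$$
is a supermartingale. There are at most $2m$ changes up to round $\sigma$. By Markov's inequality, the event
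$$\mathcal E=\Big\{\sum_{t\le\sigma}\lambda_t\le6m\Big\}$$
fails with probability at most $e^{-m}\le1/T$. Its complement therefore contributes at most $1$ to the expected cost. We work on $\mathcal E$ until the final expectation is taken.

At the start of any iteration, a known pair $e$ has produced $\hat f(e)$ more than $24m$ times. At least $24m$ of these occurrences were followed by another use of $e$, and each such use has $\lambda_t=1-P_\mu(\hat f(e)\mid e)$. Summing over the known pairs gives
$$\hat f=f\text{ on the known pairs},\qquad\sum_{e\text{ known}}q(e)\le\frac14.\tag{7}$$

For an $f$-walk $w$, let $q(w)$ be the sum of $q$ over its pairs, counted with multiplicity. Fix a maximising action in (2) at each state, and call an $f$-walk *optimal* if it uses only these actions. The expectation of $\psi$ at the outcome of $e$ is within $Hq(e)$ of $\psi(f(e))$. So (2) telescopes to
$$\begin{aligned}\mathrm{cost}(w)&\ge-H-Hq(w)&&\text{for every }f\text{-walk},\\ \mathrm{cost}(w)&\le H+Hq(w)&&\text{for every optimal }f\text{-walk}.\end{aligned}\tag{8}$$

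### A.3 The cost of an iteration

For an iteration $n$ of type 3, with length parameter $\tau$ and chosen score $\gamma$, define the *excess*
$$\xi_n=\frac{\tau\,(g-\gamma)^+}{H}.$$

Whatever prefix of the chosen walk is actually played, its cost is at most $(2+\xi_n)H$, by the definition of the score. If this iteration launches an audit, then each type 2 iteration of that audit costs at most $(7+\xi_n)H+1$, by affordability. An iteration of type 1 costs at most $1$.

Using the counts of Section A.1, the total cost is at most
$$O(HNm)+H\sum_{n\text{ of type 3}}\xi_n+2NH\sum_{n\text{ launches an audit}}\xi_n.\tag{9}$$

### A.4 A large excess requires a noisy cycle

Fix an iteration $n$ of type 3 with $\xi_n>0$. Let $w$ be the optimal $f$-walk from the current state, stopped when it reaches an open state or has length $\tau$. Its pairs are known, so by (7) it is one of the walks considered in step 3.

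If $q(w)\le1/4$, then (8), applied to the prefixes of $w$, shows that its score is at least $g$. This contradicts $\xi_n>0$. So $q(w)>1/4$, and by (7) the walk repeats a pair.

Thus $w$ consists of a simple path followed by turns around a simple cycle $\Gamma$. No state of $\Gamma$ is open, and $0<q(\Gamma)\le1/4$. Put
$$\nu=\lceil1/q(\Gamma)\rceil,\qquad\ell=\nu|\Gamma|.$$
Then $1\le\nu q(\Gamma)\le2$ and $\ell\ge4$.

Every prefix $v$ of $w$ satisfies
$$q(v)\le\frac14+|v|\,\frac{q(\Gamma)}{|\Gamma|}\le\frac14+\frac{2|v|}\ell.$$
By (8), the score of $w$ is at least $g-2H/\ell$. Therefore
$$\xi_n\le2\tau/\ell.\tag{10}$$

### A.5 Each long audit leaves evidence

Keep $n$, $\Gamma$, $\nu$ and $\ell$ as above. An audit *owns* the rounds of the walk that launched it and the rounds of its type 2 iterations. Each round has at most one owner.

**Claim.** Let $i$ be an audit launched before iteration $n$, with $\tau_i\ge\ell$. We can assign to $i$ a set of rounds, all before iteration $n$, over which $\sum_t(\lambda_t+\chi_t)\ge1/2$. Each assigned round is either owned by $i$, or is the second use of a pair whose first use is owned by $i$.

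*Proof.* We distinguish three cases.

*Case 1: the launching walk $w_i$ has $q(w_i)\ge1$.* Its pairs had all been used before, so its rounds have $\sum_t\lambda_t\ge1$. Assign these rounds.

*Case 2: the audit has been killed, or $f_i$ disagrees with $f$ on a pair of $\Gamma$.* In either event, the audit owns a use of some pair $e$ with outcome different from $f(e)$, and $e$ has been used at least twice before iteration $n$. For a killed audit, this is because it saw two different outcomes of the same pair. For a pair of $\Gamma$, it is because that pair is known.

If this use was the first use of $e$, assign the second use, which has $\lambda_t\ge1/2$. Otherwise assign this use itself. Either it is a change, or the previous outcome also differed from $f(e)$, in which case $\lambda_t\ge1/2$.

*Case 3: neither of the above.* The score of $w_i$ gives $\rho(w_i)\ge\gamma_i\tau_i-2H$. Together with (8) and $q(w_i)<1$, this yields
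$$(\gamma_i-g)\tau_i\le4H.$$

Fix $e\in\Gamma$, and consider the walk that starts with $e$ and makes $\nu$ turns around $\Gamma$. Its length is $\ell\le\tau_i$. By (8), each of its prefixes $v$ has $\mathrm{cost}(v)\le3H$, and so
$$\gamma_i|v|-\rho(v)=\mathrm{cost}(v)+(\gamma_i-g)|v|\le7H.$$
Hence every prefix whose pairs lie in the domain of $f_i$ is $i$-affordable.

The audit is live and no state of $\Gamma$ is open, so the audit has ticked $e$. When it did so, $f_i$ was defined on all of $\Gamma$. Otherwise the prefix leading to the first undefined pair would have triggered the first option of step 2. So the whole walk was affordable at that time, and the walk actually followed used $e$ at least $\nu$ times.

Each of those uses has $\lambda_t\ge q(e)$. Assign them to $i$, for every $e\in\Gamma$. Together they give $\sum_t\lambda_t\ge\nu q(\Gamma)\ge1$. ∎

### A.6 Summing the excesses

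If $\tau<\ell$, then (10) gives $\xi_n\le2$. Suppose instead that $\tau\ge\ell$.

Let $u<n$ be the last iteration with $\lceil e^{k_u}\rceil<\ell$. It exists because $k_0=0$. The level rose during iteration $u$, so that iteration launched an audit, say the $j$-th. Moreover, $e^{k_{u+1}}\le e^{1/32}\ell$ and $\tau\le2e^{k_n}$. So (10) gives
$$\xi_n\le5\exp(k_n-k_{u+1}).$$

Consider the window formed by iterations $u+1,\dots,n-1$. Let $n'=n-u-1$ be its number of iterations and $I'$ the number of audits launched in it. Let $\Lambda'$ and $X'$ be the sums of $\lambda_t$ and $\chi_t$ over its rounds.

Every audit launched in the window has $\tau_i\ge\ell$. The rounds that the Claim assigns to it lie in the window, and each round is assigned to at most two audits. Hence
$$I'\le4(\Lambda'+X').$$
Writing $I'/32=I'/16-I'/32$ in (3), we obtain
$$k_n-k_{u+1}=\frac{I'}{32}-\frac{n'}{320N}-X'\le\frac12\Big(\frac{\Lambda'}2-X'\Big)-\frac{I'}{32}-\frac{n'}{320N}.$$

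Let $t_j$ be the stopping time at which the $j$-th audit is launched, and put
$$W_j=\sup_{t_j\le t\le\sigma}\big(M_t/M_{t_j}\big)^{1/2}.$$
Set $W_j=0$ if there is no $j$-th audit. We have shown that every iteration of type 3 satisfies either $\xi_n\le2$, or
$$\xi_n\le5\,W_j\,e^{-I'/32}\,e^{-n'/(320N)}\tag{11}$$
for some $j$, where $I'$ and $n'$ are counted from the launch of the $j$-th audit.

For a fixed $j$, distinct iterations have distinct values of $n'$, and distinct launching iterations have distinct values of $I'$. Summing the geometric series in (11) gives
$$\sum_{n\text{ of type 3}}\xi_n\le CN\Big(m+\sum_jW_j\Big),\qquad\sum_{n\text{ launches an audit}}\xi_n\le C\Big(m+\sum_jW_j\Big).$$

By (9), the total cost on $\mathcal E$ is at most $CHN\big(m+\sum_{j\le257m}W_j\big)$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(W_j\ge y)\le y^{-2}$, so $\mathbb EW_j\le2$. Taking expectations proves Lemma 3. ∎
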